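# A power series proof of the exponential inequality for the Landweber algorithm with random data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahmani and Bouhmila bounded the probability that a randomly perturbed Landweber iterate lies farther than $\varepsilon$ from the pseudo-solution of a linear equation in Hilbert space. The operator is an injective contraction, the pseudo-solution is assumed to exist, and the errors are i.i.d., centred and satisfy Cramér's condition. Their proof rests on a theorem of Yurinskii. We give a short self-contained proof, in which the Hilbert space estimate is a single comparison of power series. Like theirs, it applies once the propagated initial error is at most $\varepsilon/2$. Their statement omits this restriction, and we show that some restriction is necessary. If the operator has non-closed range, we also obtain the inequality for an arbitrary random starting point and all sufficiently late iterates.

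## Résumé

**Une preuve par séries entières de l'inégalité exponentielle pour l'algorithme de Landweber à données aléatoires.** Nous redémontrons l'inégalité de Dahmani et Bouhmila, sous leurs hypothèses, sans recourir au théorème de Yurinskii. Elle vaut dès que l'erreur initiale propagée ne dépasse pas la moitié du seuil. Si l'image de l'opérateur n'est pas fermée, elle vaut aussi à partir d'un certain rang pour tout point de départ aléatoire.

## Version française abrégée

L'erreur de l'algorithme se décompose en un terme initial et une somme de vecteurs indépendants et centrés. Pour contrôler cette somme, nous observons que la série entière $s\mapsto\cosh\|x+sy\|$ est majorée, coefficient par coefficient, par $e^{s\|y\|}\cosh\|x\|$. Son terme de degré un est linéaire en $y$, donc d'espérance nulle lorsque $y$ est centré. Sous la condition de Cramér, on conclut alors comme pour l'inégalité de Bernstein réelle.

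## 1. Introduction

We work in the setting of [1]. Throughout, $H\neq\{0\}$ is a separable Hilbert space and $A:H\to H$ is linear and injective, with $\|A\|\le1$. If $H$ is complex, $\langle\cdot,\cdot\rangle$ denotes the real part of its inner product. The errors $\xi_0,\xi_1,\dots$ are i.i.d. centred random vectors in $H$. We assume that $\sigma^2=\mathbb E\|\xi_1\|^2$ is finite and that Cramér's condition holds for some $L>0$:

$$\mathbb E\|\xi_1\|^q\le\frac{q!}{2}\,\sigma^2L^{q-2},\qquad q=2,3,\dots\tag{1}$$

An unknown vector $u_{\rm ex}$ is observed through $u_i=u_{\rm ex}+\xi_i$, $1\le i\le n$. The equation to be solved is $Ax=\bar u$, where $\bar u$ is the mean of these observations. It is ill-posed when $\operatorname{Im}A$ is not closed.

### 1.1. Pseudo-solution [1]

Let $\Pi$ be the orthogonal projection onto the closure of $\operatorname{Im}A$. As in [1], we assume that

$$\Pi\bar u\in\operatorname{Im}A\quad\text{almost surely.}\tag{2}$$

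By injectivity, exactly one vector $\bar x_*$ satisfies $A\bar x_*=\Pi\bar u$. Since

$$\|Ax-\bar u\|^2=\|Ax-\Pi\bar u\|^2+\|\bar u-\Pi\bar u\|^2,$$

it is the only minimizer of $\|Ax-\bar u\|$ on $H$. This is the pseudo-solution. As $\bar u-\Pi\bar u$ is orthogonal to $\operatorname{Im}A$, we have

$$A^*A\bar x_*=A^*\bar u.\tag{3}$$

### 1.2. Earlier proofs

The main result of [1], its Theorem 2, is an exponential bound for the distance between the Landweber iterates [3] and $\bar x_*$. The difficulty lies in a Bernstein inequality for sums in $H$, which [1] quotes from Yurinskii [7]. A sharper inequality is due to Pinelis and Sakhanenko [6].

The simplest proof of that inequality known to us is the one of Pinelis [5, Theorems 3.2 and 3.3], which also covers martingales in 2-smooth Banach spaces. It estimates the hyperbolic cosine of the norm one summand at a time. To do so, it regularizes the norm, bounds the second derivative of $s\mapsto\cosh\|x+sy\|$ in two cases, and integrates back by Taylor's formula. The recent Hilbert space proof for bounded summands in [4, Appendix B.1] also goes through a Hessian bound. Juškevičius and Šileikis [2] use convexity to obtain bounds of Hoeffding type for bounded increments, and they point out the advantage of functions whose expansions contain only even powers.

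We keep the hyperbolic cosine and the summand-by-summand scheme of [5,6]. Lemma 1 below, and the improved constant it gives, are due to those works. The simplification is in its proof: the whole differential argument is replaced by the single line (9), an instance of Cauchy's method of majorants. That line uses only the Cauchy–Schwarz inequality and $\sinh\le\cosh$. No derivative is computed, no remainder is estimated, and the origin needs no separate treatment.

Expanding even powers of a Hilbert norm is a classical device. We have not been able to consult the full texts of [6,7], and a related expansion may occur there. No result from the references is used in our proofs.

## 2. Results

The assumptions of Section 1, including (1) and (2), remain in force. Let $(a_m)_{m\ge0}$ be positive numbers such that $ma_m$ has a finite limit. Let $x_0$ be any random vector in $H$, possibly dependent on the errors. With $T=I-A^*A$, the algorithm of [1] is

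$$x_{m+1}=Tx_m+A^*\bar u+a_m\xi_m,\qquad m\ge0.\tag{4}$$

Put

$$V_m^2=\sigma^2\sum_{k=0}^m a_{m-k}^2\|T^k\|^2,\qquad L_m=L\max_{0\le k\le m}a_{m-k}\|T^k\|,$$

and denote the propagated initial error by

$$r_m=\|T^{m+1}(x_0-\bar x_*)\|.$$

**Theorem 1.** *For every $m\ge0$ and every $t>0$,*

$$\mathbb P\{\|x_{m+1}-\bar x_*\|>r_m+t\}\le2\exp\left\{-\frac{t^2}{2(V_m^2+tL_m)}\right\}.\tag{5}$$

The choice $t=\varepsilon/2$ leads to the theorem of Dahmani and Bouhmila.

**Theorem 2.** *The sequence $(r_m)$ decreases to $0$ almost surely. For $\varepsilon>0$, the inequality*

$$\mathbb P\{\|x_{m+1}-\bar x_*\|>\varepsilon\}\le2\exp\left\{-\frac{\varepsilon^2}{8(V_m^2+1.62\,\varepsilon L_m)}\right\}\tag{6}$$

*holds in each of the following cases.*

*(i) The index $m$ satisfies $r_m\le\varepsilon/2$ almost surely. In this case $1.62$ can be replaced by $1/2$.*

*(ii) $\operatorname{Im}A$ is not closed and $m\ge m_0$. Here $m_0$ is a non-random index depending on $\varepsilon$ and on the data of the problem, including the law of $x_0-\bar x_*$.*

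In [1], inequality (6) is stated with no condition on $m$, and in that form it is false (Remark 1). The proof given there takes $m$ so large that $r_m\le\varepsilon/2$; see [1, (17)]. Case (i) is therefore the full result established in [1]. Since $r_m$ is random, there may be no fixed $m$ for which this condition holds almost surely. Case (ii) closes that gap for ill-posed problems.

## Appendix A

**Lemma 1.** *Let $Y$ be a centred random vector in $H$, and let $v\ge0$ and $\ell>0$ satisfy $\mathbb E\|Y\|^q\le\frac{q!}{2}v\ell^{q-2}$ for all integers $q\ge2$. Then, for $x\in H$ and $0<\lambda<1/\ell$,*

$$\mathbb E\cosh\|x+\lambda Y\|\le\exp\left\{\frac{\lambda^2v}{2(1-\lambda\ell)}\right\}\cosh\|x\|.\tag{7}$$

**Proof.** For power series in a real variable $s$, write $\sum f_qs^q\ll\sum g_qs^q$ if $|f_q|\le g_q$ for every $q$. This relation is preserved by sums and products. For $y\in H$, the Cauchy–Schwarz inequality gives

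$$\|x+sy\|^2=\|x\|^2+2s\langle x,y\rangle+s^2\|y\|^2\ \ll\ (\|x\|+s\|y\|)^2.\tag{8}$$

Hence

$$\boxed{\ \cosh\|x+sy\|=\sum_{p\ge0}\frac{(\|x+sy\|^2)^p}{(2p)!}\ \ll\ \cosh(\|x\|+s\|y\|)\ \ll\ e^{s\|y\|}\cosh\|x\|.\ }\tag{9}$$

The last step is the addition formula for $\cosh$, together with $\sinh\|x\|\le\cosh\|x\|$. The majorants converge for every $s$, which justifies collecting the powers of $s$ on the left.

By (8), the coefficient of $s$ on the left of (9) is $\langle x,y\rangle$ times a number depending only on $x$. It therefore has mean zero when $y=Y$. Take $s=\lambda$, bound every other coefficient by (9), and take expectations:

$$\frac{\mathbb E\cosh\|x+\lambda Y\|}{\cosh\|x\|}\le1+\sum_{q\ge2}\frac{\lambda^q\,\mathbb E\|Y\|^q}{q!}\le1+\frac{\lambda^2v}{2(1-\lambda\ell)}.$$

Since $1+z\le e^z$, this proves (7). $\square$

**Proof of Theorem 1.** By (3) and (4), $x_{m+1}-\bar x_*=T(x_m-\bar x_*)+a_m\xi_m$. Thus, as in [1],

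$$x_{m+1}-\bar x_*=T^{m+1}(x_0-\bar x_*)+S_m,\qquad S_m=\sum_{k=0}^m a_{m-k}T^k\xi_{m-k},\tag{10}$$

and it suffices to bound $\mathbb P\{\|S_m\|>t\}$. We may assume $V_m>0$, since otherwise $S_m=0$ almost surely.

The summands of $S_m$ are independent and centred. By (1), the $k$-th one satisfies the hypothesis of Lemma 1 with $v=\sigma^2a_{m-k}^2\|T^k\|^2$ and $\ell=L_m$. Let $0<\lambda<1/L_m$. Apply Markov's inequality, then integrate out the summands one at a time using (7):

$$\mathbb P\{\|S_m\|>t\}\le2e^{-\lambda t}\,\mathbb E\cosh\|\lambda S_m\|\le2\exp\left\{-\lambda t+\frac{\lambda^2V_m^2}{2(1-\lambda L_m)}\right\}.$$

For $\lambda=t/(V_m^2+tL_m)$ the exponent equals $-\lambda t/2$, which gives (5). $\square$

**Proof of Theorem 2.** Let $B_m(c)$ be the right side of (6) with $c$ in place of $1.62$. Theorem 1 with $t=\varepsilon/2$ gives

$$\mathbb P\{\|x_{m+1}-\bar x_*\|>\varepsilon\}\le\mathbb P\{r_m>\varepsilon/2\}+B_m(1/2).\tag{11}$$

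This proves (i).

The convergence of $r_m$ is the classical convergence of Landweber's method, and we recall the standard argument. Since $\|A^*\|\le1$, every $z\in H$ satisfies

$$\|Tz\|^2=\|z\|^2-2\|Az\|^2+\|A^*Az\|^2\le\|z\|^2-\|Az\|^2.$$

Hence $\|T\|\le1$ and, by telescoping, $\sum_k\|AT^kz\|^2\le\|z\|^2$. It follows that $T^kA^*Az=A^*AT^kz\to0$. The operator $A^*A$ is self-adjoint and injective, so its range is dense. Therefore $T^kz\to0$ for every $z\in H$, and $r_m\downarrow0$ almost surely. This also shows that $\bar x_*=\sum_{k\ge0}T^kA^*\bar u$ is measurable.

For (ii), suppose that $\operatorname{Im}A$ is not closed, so that $\inf_{\|z\|=1}\|Az\|=0$. The identity $I-T^k=\sum_{j<k}T^jA^*A$ gives $\|z-T^kz\|\le k\|Az\|$, whence $\|T^k\|=1$ for all $k$. Since $a_m=O(1/m)$,

$$V_m^2\to\sigma^2\sum_{j\ge0}a_j^2<\infty,\qquad L_m\to L\max_{j\ge0}a_j\in(0,\infty).\tag{12}$$

Thus $B_m(1.62)-B_m(1/2)$ has a positive limit, while $\mathbb P\{r_m>\varepsilon/2\}\to0$. So (11) implies (6) for all large $m$. $\square$

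**Remark 1 (the restrictions in Theorem 2).** Take $\xi_i=0$, $u_{\rm ex}=0$ and $L=1$. Then $\bar x_*=0$ and $x_{m+1}=T^{m+1}x_0$.

First let $\operatorname{Im}A$ be non-closed and fix $m$, so that $T^{m+1}\ne0$. Choose $\varepsilon$ large enough that $B_m(1.62)<1$, then a non-random $x_0$ with $\|T^{m+1}x_0\|>\varepsilon$. The left side of (6) equals $1$. Some condition on $m$ is therefore necessary.

Next let $H=\mathbb R$, $A=2^{-1/2}$, $a_m=1/(m+1)$ and $\varepsilon=1$. Take $x_0=2^N$, where $N$ is integer-valued and $\mathbb P\{N\ge j\}=1/j$ for $j\ge1$. Then $V_m=0$ and $L_m=1/(m+1)$, so (6) reads

$$\frac1{m+2}\le2e^{-(m+1)/12.96}.$$

This fails for all large $m$. The hypothesis on the range in (ii) therefore cannot be dropped.

**Remark 2 (the corollaries of [1]).** The corollaries in [1] are deduced from the decay of the exponential bound as $m\to\infty$. By (12), that bound does not tend to $0$ when $\operatorname{Im}A$ is not closed, and we make no claim about almost complete convergence or its rate.

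The confidence ball of [1, Corollary 2] does exist in all cases. By orthogonality and dominated convergence,

$$\mathbb E\|S_m\|^2=\sum_{j=0}^m a_j^2\,\mathbb E\|T^{m-j}\xi_1\|^2\to0.$$

With (10) and $r_m\to0$, this gives $\mathbb P\{\|x_{m+1}-\bar x_*\|\le\varepsilon\}\to1$ for every $\varepsilon>0$.
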